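# On the Global Convergence of a Fifth-Order Method for Convex Semilinear M-Matrix Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the fifth-order method of Cordero, Hueso, Martínez and Torregrosa for systems $Ax+\Phi(x)=0$, where $A$ is a nonsingular M-matrix and $\Phi$ is diagonal with convex nondecreasing components in $C^1(\mathbb R)$. We prove that the undamped method converges from every starting point and that each iteration reduces the error in a weighted maximum norm. No Lipschitz or smallness condition is needed. The method is built on the trapezoidal rule, and we determine all positive quadrature rules, exact for linear functions, for which the error never increases on this class. The midpoint rule is one of them, while Simpson's rule and the Gauss rules with at least two nodes are not. Finally, we give a smooth convex system with non-diagonal nonlinearity for which Newton's method converges globally, but the fifth-order method has an attracting fixed point that is not a solution.

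## 1. Introduction

This paper deals with the equation

$$G(x):=Ax+\Phi(x)=0,\qquad \Phi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^T, \tag{1}$$

where $A=(a_{ij})$ is a real $n\times n$ matrix. Such systems arise when $-\Delta u+\varphi(u)=f$ is discretized. We apply the method

$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-2\,[G'(x_k)+G'(y_k)]^{-1}G(x_k),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k),\qquad k=0,1,\dots
\end{aligned}\tag{2}
$$

of Cordero, Hueso, Martínez and Torregrosa [1]. Its first two substeps form the method of Weerakoon and Fernando [2].

The local order five was established in [1]. Argyros, Argyros, Shakhno and Yarmola [3] proved semi-local convergence under Lipschitz conditions on $G'$; see [4,5] for related fifth-order analyses. These results need a good starting point. The criteria of [3] imply $L_0\|G'(x_0)^{-1}G(x_0)\|<1$, where $L_0$ is the center Lipschitz constant. For $G(t)=e^t-1$ and $x_0=-R<0$, this forces $R<\ln2$.

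However, the experiment in [3] also shows convergence from points outside the domain of that analysis. The test system there is tridiagonal, with a diagonal nonlinearity that is convex on the positive orthant. This suggests a question: *for which systems of the form (1) can the closeness assumption be dropped altogether?*

For Newton's method there is a classical answer.

**Newton–Baluev theorem** ([6], 13.3.7). *Let $G\in C^1(\mathbb R^n,\mathbb R^n)$ have convex components and a zero, and let $G'(x)^{-1}$ exist and be entrywise nonnegative for all $x$. Then Newton's method converges to that zero from every starting point.*

The first Newton step may increase the error greatly; in the example above it goes from $R$ to $e^R-R-1$. Afterwards the iterates are monotone. The closest results for other methods that we know of also rest on monotonicity. They include those of Argyros and Szidarovszky [7] for Newton-like methods and of Liang and Ling [8] for a two-step method applied to a Riccati equation.

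That argument is not available for Method (2), whose iterates can cross the solution. For a slight smoothing of $G(t)=\max\{t/2-1/20,\ t,\ 9t-1\}$, which vanishes at $0$, it maps $x_0=1$ to $x_1=-1/4$.

To see the role of the arithmetic mean in (2), we embed the method in the family

$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-M_k^{-1}G(x_k),\qquad M_k=\int_0^1G'(x_k+\tau(y_k-x_k))\,d\mu(\tau),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k).
\end{aligned}\tag{3}
$$

Here $\mu$ is a Borel probability measure on $[0,1]$, and $\theta$ denotes the largest point of its support. Method (2) corresponds to $\mu=\frac12(\delta_0+\delta_1)$. If $\mu$ has mean $1/2$ and $G$ is sufficiently smooth, the first two substeps have order three [9], and the whole scheme has order five [1].

Suppose that $A$ is a nonsingular M-matrix and that the $\varphi_i\in C^1(\mathbb R)$ are convex and nondecreasing. We prove that Method (2) converges from every starting point and that its error contracts at each iteration in a weighted maximum norm (Theorem 2). For $\mu$ with mean $1/2$, Method (3) never increases this error on the whole class if and only if

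$$\mu([0,t))\ge t\Big(1-\frac1{2\theta}\Big)\qquad\text{for all }0<t\le1 \tag{4}$$

(Theorem 3). A weaker condition on $\mu$, which Simpson's rule satisfies, still gives global convergence (Theorem 1). To our knowledge, these are the first convergence results for Method (2) on systems with no restriction on $x_0$.

We also show that the structural assumptions matter. Monotonicity of the error for all $\Phi$ forces the sign pattern of $A$ (Theorem 4). Moreover, the Newton–Baluev theorem in its full generality is false for Method (2) (Example 3).

Section 2 contains the majorizing inequalities. The convergence theorems and their converses are proved in Section 3, and Section 4 presents the examples.

## 2. Majorizing Inequalities

Let $\theta>0$ and $\beta\in(0,1)$. We use the conditions

$$\mu((t,1])\ge\beta-t\qquad(0\le t\le1), \tag{5}$$

$$\mu([0,t))\ge t\,(1-\beta/\theta)\qquad(0<t\le1). \tag{6}$$

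For $\beta=1/2$, condition (6) is (4). If $\mu$ has mean $1/2$, then (5) holds with $\beta=1/2$, because $\int\tau\,d\mu\le t+\mu((t,1])$.

**Lemma 1.** *Let $\varphi\in C^1(\mathbb R)$ be convex and nondecreasing, with $\varphi(0)=0$. Let $-\beta\le\xi\le1-\beta$ and $\eta\in\mathbb R$, and set*

$$d=\int_0^1\varphi'(\xi+\tau(\eta-\xi))\,d\mu(\tau).$$

*(i) If (5) holds and $\eta\ge1-\beta$, then $d(1-\beta-\xi)+\varphi(\xi)\ge0$.*

*(ii) If (6) holds and $\theta\eta\ge(1-\theta)\beta$, then $\varphi(\xi)\le d(\xi+\beta)$.*

**Proof.** We have $\varphi'=\int_0^\infty\mathbf 1_{\{\varphi'>s\}}\,ds$, and each set $\{\varphi'>s\}$ has the form $(c,\infty)$ with $-\infty\le c\le\infty$. Both $d$ and $\varphi(\xi)=\int_0^\xi\varphi'$ are linear in $\varphi'$. By Fubini's theorem, it suffices to treat $\varphi'=\mathbf 1_{(c,\infty)}$.

(i) Put $\ell=1-\beta-\xi\ge0$. If $\xi\ge0$ or $c\ge0$, then $\varphi(\xi)\ge0$ and the claim is clear. If $c<\xi<0$, then $d=1$ and $d\ell+\varphi(\xi)=1-\beta>0$.

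It remains to consider $\xi\le c<0$, where $\varphi(\xi)=c$. Let $t=(c-\xi)/\ell\in[0,1)$. Since $\eta-\xi\ge\ell$, condition (5) gives $d\ge\mu((t,1])\ge\beta-t$. Hence

$$d\ell+\varphi(\xi)\ge\beta\ell+\xi=(1-\beta)(\beta+\xi)\ge0.$$

(ii) Note that $\eta\ge0$. If $\xi\le0$ or $c\ge\xi$, then $\varphi(\xi)\le0$ and the claim is clear. If $\xi>0$ and $c<\min\{\xi,\eta\}$, then $d=1$ and $\varphi(\xi)\le\xi$.

It remains to consider $\eta\le c<\xi$. Let $t=(\xi-c)/(\xi-\eta)\in(0,1]$. Then $\varphi(\xi)=t(\xi-\eta)$ and $d=\mu([0,t))$. Using $\eta\ge\beta/\theta-\beta$, then $\xi+\beta\le1$, and then (6), we obtain

$$\varphi(\xi)\le t\Big(\xi+\beta-\frac\beta\theta\Big)\le t\Big(1-\frac\beta\theta\Big)(\xi+\beta)\le d(\xi+\beta).\qquad\square$$

Inequalities between vectors or matrices are understood entrywise. For a vector $w>0$, put $\|u\|=\max_i|u_i|/w_i$. The next lemma is the classical discrete maximum principle.

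**Lemma 2.** *Let $a_{ij}\le0$ for $i\ne j$, and let $Aw\ge\alpha w$ with $w>0$ and $\alpha>0$. Let $D\ge0$ be diagonal.*

*(i) If $u_i/w_i=\max_j u_j/w_j>0$, then $(Au)_i>0$.*

*(ii) The matrix $A+D$ is invertible, $(A+D)^{-1}\ge0$ and $\|(A+D)^{-1}\|\le1/\alpha$.*

*(iii) If $D\le\Lambda I$, then $(A+D)^{-1}Dw\le qw$, where $q=\Lambda/(\alpha+\Lambda)$.*

**Proof.** In (i), we have $u\le sw$ with $s>0$ and equality in component $i$. Hence $(Au)_i\ge s(Aw)_i>0$.

Applied to $A+D$, this shows that $(A+D)u\le0$ implies $u\le0$. So the inverse exists and is nonnegative, and $(A+D)w\ge\alpha w$ gives the norm bound.

Finally, $(1-q)D\le q\alpha I$ yields $Dw\le q(A+D)w$, which proves (iii). $\square$

## 3. Global Convergence

We work under the following hypotheses.

**Hypothesis 1.** *$a_{ij}\le0$ for $i\ne j$, and $Aw\ge\alpha w$ for some $w>0$ and $\alpha>0$.*

Such $w$ and $\alpha$ exist for every nonsingular M-matrix: take $w=A^{-1}(1,\dots,1)^T$.

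**Hypothesis 2.** *Each $\varphi_i\in C^1(\mathbb R)$ is convex and nondecreasing.*

**Hypothesis 3.** *$\theta>0$, and (5) and (6) hold for some $\beta\in(0,1)$.*

Under Hypotheses 1 and 2, every matrix inverted in (3) has the form $A+D$ with $D\ge0$ diagonal. Hence the method is well defined.

Also, $G(u)-G(v)=(A+D)(u-v)$ for such a $D$, so $\|G(u)-G(v)\|\ge\alpha\|u-v\|$. Thus $G$ is injective with closed range. The range is open by the inverse function theorem, so (1) has exactly one solution $x_*$.

In the proofs, one iteration is written as $x\to y\to z\to x^+$, and the subscripts $i,j$ denote components. Method (3) commutes with the change from $G$ to $W^{-1}G(x_*+W\,\cdot)$, where $W=\operatorname{diag}(w)$. We may therefore assume that

$$x_*=0,\qquad w=(1,\dots,1)^T,\qquad\varphi_i(0)=0. \tag{7}$$

With this normalization, set

$$D_u=\operatorname{diag}\big(\varphi_i'(u_i)\big),\qquad S_u=\operatorname{diag}\Big(\int_0^1\varphi_i'(\tau u_i)\,d\tau\Big).$$

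Then $G'(u)=A+D_u$ and $G(u)=(A+S_u)u$.

Although $z_k$ may lie on either side of $x_*$, it is controlled from both sides by the Newton point.

**Lemma 3.** *Under Hypotheses 1 and 2, for every $\mu$ and every $k$,*

$$z_k\le y_k\qquad\text{and}\qquad x_*\le\theta y_k+(1-\theta)z_k. \tag{8}$$

*In particular, $x_*\le y_k$.*

**Proof.** Assume (7) and put $u_\tau=x+\tau(y-x)$. Since each $\varphi_i'$ is nondecreasing,

$$G'(u_\tau)(y-x)\ge G'(x)(y-x)=-G(x). \tag{9}$$

Integration with respect to $\mu$ gives $M(y-x)\ge-G(x)=M(z-x)$. As $M^{-1}\ge0$, we get $z\le y$.

Next, the tangent inequalities for the convex map $G$, first at $u_\tau$ and then at $x$, give

$$G'(u_\tau)u_\tau\ge G(u_\tau)\ge G(x)+\tau G'(x)(y-x)=(1-\tau)G(x).$$

For $\tau\le\theta$, add $\theta-\tau$ times (9) to obtain $G'(u_\tau)u_\theta\ge(1-\theta)G(x)$. Integration gives $Mu_\theta\ge(1-\theta)M(x-z)$. Hence

$$0\le u_\theta-(1-\theta)(x-z)=\theta y+(1-\theta)z.\qquad\square$$

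We measure errors by the possibly asymmetric gauge

$$\rho(u)=\min\{s\ge0:\ -\beta sw\le u\le(1-\beta)sw\}.$$

For $\beta=1/2$ it equals $2\|u\|$. Given $x_0$, define

$$C=\frac{\max\{\beta,1-\beta\}}{\min\{\beta,1-\beta\}},\qquad r=C\|x_0-x_*\|,\qquad\omega(s)=\max_i\varphi_i'\big((x_*)_i+sw_i\big),$$

$$\Lambda=\omega\big(r\max\{1,\omega(r)/\alpha\}\big),\qquad q=\frac{\Lambda}{\alpha+\Lambda}<1. \tag{10}$$

**Theorem 1.** *Assume Hypotheses 1–3. For every $x_0\in\mathbb R^n$, Method (3) satisfies*

$$\rho(z_k-x_*)<\rho(x_k-x_*)\ \text{ if }x_k\ne x_*,\qquad\rho(x_{k+1}-x_*)\le q\,\rho(z_k-x_*). \tag{11}$$

*Consequently,*

$$\|x_k-x_*\|\le Cq^k\|x_0-x_*\|.$$

*The two-step method obtained by setting $x_{k+1}=z_k$ also converges to $x_*$ from every $x_0$.*

**Proof.** Assume (7).

*The second substep.* Let $x\ne0$. For this part we may multiply $w$ by a constant and renormalize, so that $\rho(x)=1$. Then $-\beta\le x_i\le1-\beta$ for all $i$. Row $i$ of $M(z-x)=-G(x)$ reads

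$$(Az)_i+d_i(z_i-x_i)+\varphi_i(x_i)=0,\qquad d_i=\int_0^1\varphi_i'(x_i+\tau(y_i-x_i))\,d\mu(\tau)\ge0. \tag{12}$$

Suppose that the largest component $z_i$ satisfies $z_i\ge1-\beta$. Then $(Az)_i>0$ by Lemma 2(i), and $y_i\ge1-\beta$ by (8). Lemma 1(i) gives

$$d_i(z_i-x_i)+\varphi_i(x_i)\ge d_i(1-\beta-x_i)+\varphi_i(x_i)\ge0,$$

which contradicts (12).

Suppose that the smallest component $z_i$ satisfies $z_i\le-\beta$. Then $(Az)_i<0$, and $\theta y_i\ge(1-\theta)\beta$ by (8). Lemma 1(ii) gives

$$d_i(z_i-x_i)+\varphi_i(x_i)\le-d_i(\beta+x_i)+\varphi_i(x_i)\le0,$$

which again contradicts (12). Thus $\rho(z)<1$.

*The third substep.* We have

$$x^+=Hz,\qquad H=(A+D_y)^{-1}(D_y-S_z).$$

Since $z\le y$ and $0\le y$, we get $0\le S_z\le D_y$. By Lemma 2, $H\ge0$ and $Hw\le w$. Moreover, $Hw\le qw$ whenever $D_y\le\Lambda I$. Therefore $\rho(x^+)\le\rho(z)$ always, and $\rho(x^+)\le q\rho(z)$ whenever $D_y\le\Lambda I$.

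*The bound on the derivatives.* We now know that $\rho(x_k)$ is nonincreasing. Since

$$\min\{\beta,1-\beta\}\,\rho(u)\le\|u\|\le\max\{\beta,1-\beta\}\,\rho(u), \tag{13}$$

every iterate $x=x_k$ satisfies $\|x\|\le r$. Hence the entries of $D_x$ and $S_x$ lie in $[0,\omega(r)]$. The identity $y=(A+D_x)^{-1}(D_x-S_x)x$ then gives $\|y\|\le r\omega(r)/\alpha$. So

$$D_x\le\Lambda I\qquad\text{and}\qquad D_y\le\Lambda I \tag{14}$$

at every iteration. This proves (11), and the error bound follows from (13).

*The two-step method.* The map $x\mapsto z(x)$ is continuous and strictly decreases $\rho$ at every $x\ne0$. Its iterates are bounded, and each limit point $\bar x$ satisfies $\rho(z(\bar x))=\rho(\bar x)$. Hence $\bar x=0$. $\square$

For Method (2), the second substep contracts with the same factor as the third.

**Theorem 2.** *Assume Hypotheses 1 and 2, and define $q$ by (10) with $r=\|x_0-x_*\|$. For every $x_0\in\mathbb R^n$, Method (2) satisfies*

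$$\|x_{k+1}-x_*\|\le q\|z_k-x_*\|\le q^2\|x_k-x_*\|.$$

*In particular, $\|x_k-x_*\|\le q^{2k}\|x_0-x_*\|$.*

**Proof.** The trapezoidal rule has mean $1/2$ and satisfies (4). So Theorem 1 applies with $\beta=1/2$ and $C=1$, and gives the first inequality.

Assume (7) and put $D=(D_x+D_y)/2$. Then $z=(A+D)^{-1}(D-S_x)x$. Since $y\ge0$, the segment between $0$ and $x_i$ lies to the left of $\max\{x_i,y_i\}$. Hence

$$0\le S_x\le\max\{D_x,D_y\}\le2D,$$

which means $|D-S_x|\le D$. By (14) and Lemma 2(iii),

$$|z|\le\|x\|\,(A+D)^{-1}Dw\le q\|x\|\,w.\qquad\square$$

Once the iterates are near $x_*$, the local theory takes over. For sufficiently smooth $\varphi_i$, the order is therefore at least five [1] from every starting point.

We next show that (4) is exactly the condition for monotone errors. For $K,\eta>0$, define $\psi_{K,\eta}$ by

$$\psi_{K,\eta}(0)=0,\qquad\psi_{K,\eta}'(s)=K\min\Big\{1,\Big(1+\frac{Ks}{2\eta}\Big)_+\Big\}. \tag{15}$$

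This function satisfies Hypothesis 2. It equals $-\eta$ for $s\le-2\eta/K$, and $Ks$ for $s\ge0$.

**Theorem 3.** *Let $\mu$ have mean $1/2$. The following statements about Method (3) are equivalent.*

*(a) $\|x_1-x_*\|\le\|x_0-x_*\|$ for all systems satisfying Hypotheses 1 and 2, and all $x_0$.*

*(b) $\|z_0-x_*\|\le\|x_0-x_*\|$ for all such systems and all $x_0$.*

*(c) Condition (4) holds.*

*If (4) fails, there is a counterexample to (a) and (b) with $n=3$ and $w=(1,1,1)^T$.*

**Proof.** Theorem 1 with $\beta=1/2$ shows that (c) implies (a) and (b).

Suppose that (4) fails at $t$. Then $\theta>1/2$, and $2\mu([0,t))<t(1-\eta_0)$ with $\eta_0=(1-\theta)/\theta\in[0,1)$. Choose $\eta\in(\eta_0,1)$ and $\delta>0$ such that

$$2\mu([0,t))<t(1-\eta)-\delta.$$

Put $c=1-t(1-\eta)>0$, and define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{1,(s-c)_+/\delta\}$. Then

$$\chi(1)\ge t(1-\eta)-\delta>2\mu([0,t))\ge2\int_0^1\chi'(1-\tau(1-\eta))\,d\mu(\tau). \tag{16}$$

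For $K\ge2$ and $\varepsilon>0$, consider

$$G(u)=\begin{pmatrix}u_1+\psi_{K,\eta}(u_1)\\ u_2-u_1+\varepsilon\chi(u_2)\\ u_3-u_2+(u_3)_+^2\end{pmatrix},\qquad x=\begin{pmatrix}-1\\1\\-1\end{pmatrix}.$$

Here $G(0)=0$. The Newton substep gives $y_1=\eta$ and $y_3=y_2=\eta+O(\varepsilon)$, all independent of $K$. Let $d_i$ be as in (12); then $d_2$ and $d_3$ are also independent of $K$. By (16), we can fix $\varepsilon$ so small that $y_3>0$ and $\chi(1)>2d_2$.

Now let $K\to\infty$. Since $1/(1+\eta)<\theta$, we have

$$d_1\ge K\mu\big([1/(1+\eta),1]\big)\to\infty.$$

It follows that $z_1=-1+(1+\eta)/(1+d_1)\to-1$ and $x_1^+=z_1-G_1(z_1)/(1+K)\to-1$.

The other components also have limits, for which we keep the same symbols. By (12),

$$z_2+1=-\frac{\varepsilon(\chi(1)-2d_2)}{1+\varepsilon d_2}<0,\qquad z_3+1=\frac{z_2+1}{1+d_3}<0.$$

The nonlinear terms of rows 2 and 3 vanish at $z$. The third substep therefore gives

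$$x_2^+=\frac{-1+\varepsilon\chi'(y_2)z_2}{1+\varepsilon\chi'(y_2)}\le-1,\qquad x_3^+=\frac{x_2^++2y_3z_3}{1+2y_3}<-1.$$

Thus $z_3<-1$ and $x_3^+<-1$ for some finite $K$.

By continuity, both inequalities persist when $G(u)$ is replaced by $G(u)+\alpha u$ with $\alpha>0$ small. This system satisfies Hypotheses 1 and 2 with $w=(1,1,1)^T$ and $x_*=0$, and $\|x\|=1$. So (a) and (b) fail. $\square$

There is a similar converse for the matrix.

**Theorem 4.** *Let $A+D$ be invertible for every diagonal $D\ge0$. The following statements are equivalent.*

*(a) Method (2) satisfies $\|x_1\|_\infty\le\|x_0\|_\infty$ for all $x_0$ and all $\Phi$ that satisfy Hypothesis 2 and $\Phi(0)=0$.*

*(b) The off-diagonal entries of $A$ are nonpositive, and its row sums are nonnegative.*

**Proof.** If (b) holds, apply Theorem 2 to $A+\varepsilon I$ with $w=(1,\dots,1)^T$, and let $\varepsilon\to0$.

Assume (a) and fix $i$. By connectedness, $\det(A+D)>0$ for all diagonal $D\ge0$. Taking $D_{ii}=0$ and $D_{jj}\to\infty$ for $j\ne i$ gives $a_{ii}\ge0$. For $\varepsilon,K,N>0$ and $\kappa\ge0$, let $b=a_{ii}+\varepsilon$ and

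$$\varphi_i(s)=\varepsilon s+\kappa\big((s+1)_+^2-1\big),\qquad\varphi_j(s)=K(e^{Ns}-1)\quad(j\ne i).$$

Dividing the rows $j\ne i$ by $K$ does not change the iterates. As $K\to\infty$, these rows tend to $e^{Nu_j}-1$, locally uniformly together with their derivatives. The matrices inverted in (2) are nonsingular for the limit system because $b>0$. Hence $\|x^+\|_\infty\le\|x\|_\infty$ also holds for the limit system.

In that system, each component $j\ne i$ performs Method (2) for $e^{Ns}-1$. Convexity gives $y_j\ge\max\{0,z_j\}$, and so

$$|z_j-x_j|\le2/N,\qquad|x_j^+-z_j|\le1/N.$$

First take $\kappa=0$, $x_i=0$ and $x_j=-\operatorname{sign}a_{ij}$. Row $i$ is linear, so $x^+$ satisfies it. Thus $bx_i^+\to\sum_{j\ne i}|a_{ij}|$ as $N\to\infty$. Since $x_i^+\le1$ and $\varepsilon$ is arbitrary, $\sum_{j\ne i}|a_{ij}|\le a_{ii}$.

Now suppose that $a_{ij}>0$ for some $j\ne i$. Take $x_i=x_j=-1$ and all other components zero. As $N\to\infty$, we have $y_j\to+\infty$ and $by_i=\kappa-a_{ij}y_j\to-\infty$. So $\varphi_i'(x_i)=\varphi_i'(y_i)=\varepsilon$ for large $N$, and

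$$z_i\to\zeta:=\frac{\kappa+a_{ij}}b,\qquad bx_i^+\to a_{ij}-\kappa\zeta(\zeta+2).$$

For large $\kappa$ the last limit is less than $-b$, a contradiction. $\square$

## 4. Numerical Examples

Table 1 applies Theorems 1 and 3 to standard rules; the Radau variants are due to Noor and Waseem [10]. The entries follow by substitution in (4)–(6). Condition (4) fails at $t=1/2$ for Simpson's rule, and at the smallest node for the last two rows.

**Table 1.** Method (3) on the class defined by Hypotheses 1 and 2.

| Rule | $\mu$ | Error never increases | Global convergence |
|---|---|---|---|
| Trapezoidal | $\frac12\delta_0+\frac12\delta_1$ | yes | yes, $\beta=1/2$ |
| Midpoint | $\delta_{1/2}$ | yes | yes, $\beta=1/2$ |
| Left Radau | $\frac14\delta_0+\frac34\delta_{2/3}$ | yes | yes, $\beta=1/2$ |
| Simpson | $\frac16\delta_0+\frac23\delta_{1/2}+\frac16\delta_1$ | no | yes, $\beta=2/3$, $C=2$ |
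| Right Radau | $\frac34\delta_{1/3}+\frac14\delta_1$ | no | not decided here |
| Gauss–Legendre | two or more nodes | no | not decided here |

**Example 1.** The test system of [3] has positive off-diagonal entries, so Theorem 2 does not apply to it. Its M-matrix counterpart, for $n\ge2$, is

$$G_i(u)=2u_i^3+3u_i-u_{i-1}-2u_{i+1}-b_i,\qquad u_0=u_{n+1}=0,$$

with $b=(3,2,\dots,2,4)^T$ and $x_*=(1,\dots,1)^T$. Hypothesis 1 holds with $w_i=n+1-i$ and $\alpha=1/n$. Hypothesis 2 holds once $u_i^3$ is replaced by $(u_i)_+^3$.

This replacement has no effect if $x_0\ge0$. Indeed, for $x\ge0$ we have $y\ge x_*$ and, with componentwise products,

$$Mz=(3x^2+3y^2)x-2x^3+b\ge0.$$

So $0\le z\le y$, and $G'(y)x^+=6y^2z-2z^3+b\ge0$ gives $x^+\ge0$. Hence, for every $n\ge2$, Method (2) converges from the whole nonnegative orthant. By Theorem 4, the unweighted error $\|x_k-x_*\|_\infty$ never increases.

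For the three-point discretization of $-u''+\varphi(u)=f$ on $(0,1)$ with Dirichlet data and nodes $s_i$, one can take $w_i=1+s_i(1-s_i)$ and $\alpha=8/5$. The factor $q$ is then bounded away from $1$, independently of the mesh, as long as $x_0$ and $x_*$ stay bounded in the maximum norm.

**Example 2.** The rate in Theorem 2 is sharp up to a factor $3/2$ in the number of iterations. Let $n=1$, $G(s)=s+\psi_{K,\eta}(s)$ and $x_0=-1$. Then $x_*=0$, $\alpha=1$, $\Lambda=K$ and $q=K/(K+1)$. As long as $x_k$ and $z_k$ lie below $-2\eta/K$, we have $y_k=\eta$ and

$$z_k-\eta=\frac K{K+2}(x_k-\eta),\qquad x_{k+1}-\eta=\frac K{K+1}(z_k-\eta).$$

For each fixed $k\ge1$, it follows that

$$\lim_{\eta\to0}|x_k|=\Big(\frac{K^2}{(K+1)(K+2)}\Big)^k>q^{3k}.$$

Newton's method solves this equation in two steps. Thus Theorem 2 excludes growth of the error, but it does not promise a speed advantage far from the solution.

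**Example 3.** The assumption that the nonlinearity is diagonal cannot be omitted. Let

$$Q=\begin{pmatrix}2&0\\-4&13\end{pmatrix},\qquad R=\begin{pmatrix}6&-4\\0&9\end{pmatrix},\qquad e=\begin{pmatrix}1\\1\end{pmatrix}.$$

Let $F(u)$ be the componentwise maximum of $u-6e$, $Qu-7e$ and $Ru-8e$. Let $G$ be the convolution of $F$ with a smooth, even probability density of small support.

Then $G\in C^\infty$ has convex components. Each row of $G'(u)$ is a convex combination of the corresponding rows of $I$, $Q$ and $R$. Hence $G'(u)$ has nonpositive off-diagonal entries and row sums at least $1$, so $G'(u)^{-1}\ge0$. The argument at the start of Section 3 gives a unique zero. By the Newton–Baluev theorem, Newton's method converges to it from every starting point.

**Table 2.** Values of the three affine maps. The maximum is in bold.

| $u$ | $u-6e$ | $Qu-7e$ | $Ru-8e$ |
|---|---|---|---|
| $(0,0)$ | $\mathbf{(-6,-6)}$ | $(-7,-7)$ | $(-8,-8)$ |
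| $(6,6)$ | $(0,0)$ | $\mathbf{(5,47)}$ | $(4,46)$ |
| $(4,2)$ | $(-2,-4)$ | $(1,3)$ | $\mathbf{(8,10)}$ |

All maxima in Table 2 are strict. So $G$ coincides with the indicated affine map near each of the three points. Starting from $x_0=0$, Method (2) gives

$$y_0=\binom66,\qquad z_0=(I+Q)^{-1}\binom{12}{12}=\binom42,\qquad x_1=\binom42-Q^{-1}\binom8{10}=\binom00.$$

Thus $0$ is a fixed point, although $G(0)=-6e$. Near $0$, the iteration is the linear map with matrix

$$(I-Q^{-1}R)\big(I-2(I+Q)^{-1}\big)=\begin{pmatrix}2\\12/13\end{pmatrix}\begin{pmatrix}-\frac{11}{21}&\frac67\end{pmatrix}.$$

Its eigenvalues are $0$ and $-10/39$, so the fixed point attracts an open set. On that set, the stopping test $\|x_{k+1}-x_k\|<\varepsilon$ used in [3] accepts, for small $\varepsilon$, a point that is far from solving the equation.

## 5. Conclusions

For M-matrix systems with a convex nondecreasing diagonal $C^1$ nonlinearity, Method (2) converges from every starting point, and its error contracts at each iteration. Among positive quadrature rules with mean $1/2$, condition (4) characterizes those that never increase the error on this class. Global convergence does not extend to all operators covered by the Newton–Baluev theorem.

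We have not decided whether rules that violate Hypothesis 3 for every $\beta$, such as the two-point Gauss rule, can fail to converge under Hypotheses 1 and 2.
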